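# The price of correlation-sharing when null genes are correlated

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation-sharing method of Tibshirani and Wasserman scores a gene by the largest average of t-statistics over its correlation neighborhoods. We ask how much this maximization can inflate the number of false positives when the $m$ genes are arbitrarily correlated. The answer is a factor $(\log m)/\sqrt{2\pi e}$. It rests on a finite-sample inequality for the running averages of any Gaussian vector. We extend the bound to Student statistics, with neighborhoods estimated from the same data, and show that the constant is best possible. We also find the least favorable null law. It is of Gumbel type, and it is attained by genes that are almost uncorrelated with every other gene.

## 1 Introduction

Suppose that $m$ genes are measured on $n$ samples in two groups, and that gene $j$ has t-statistic $T_j$. The usual screen calls gene $i$ significant when $|T_i|$ exceeds a cutoff $t$. Tibshirani and Wasserman (2006) replace $|T_i|$ by a score $u_i$, the largest average of $|T_j|$ over the genes whose correlation with gene $i$ passes a freely chosen threshold.

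Since $u_i\ge|T_i|$, null genes are called more often. Their analysis sets this cost aside: neighborhoods have bounded size, and null genes either are uncorrelated or have correlations below every permitted threshold. We ask what the cost is with no such assumptions. The answer is governed by the constant

$$\gamma=\frac1{\sqrt{2\pi e}}\approx0.242 .$$

For standard normal scores with any joint Gaussian law, we prove that

$$\mathbb P\Big(\max_{k\le m}\frac{Z_1+\dots+Z_k}{k}>t\Big)\le\bar\Phi(t)+\gamma\log m\,\frac{\phi(t)}{t}\qquad\text{for all }t>0. \tag{1}$$

Here $\phi$ and $\bar\Phi$ are the normal density and upper tail. As an example, take 2000 genes and $t=3$. The nominal tail probability is 0.00135, and no correlation structure can raise it above 0.0041.

We then treat $u_i$ itself. Its null tail exceeds the Student tail by a factor of at most $(1+o(1))(1+\gamma\log m)$, with no condition linking $m$ to $n$. The constant $\gamma$ cannot be lowered, even after averaging over genes.

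The closest tools are the chain inequality of Hunter (1976) and Worsley (1982) and the tube inequality of Naiman (1986). They depend on the correlation matrix through the steps of a path. The $k$th step of a running average has standard deviation at most $2/k$, which suggests an excess of order $\phi(t)\log m$. Inequality (1) is smaller by a factor $t$, because a running average cannot move quickly without losing variance. Kuriki, Takemura and Taylor (2021) give a tube formula with varying variance, as an asymptotic expansion for a fixed field. Lai and Stout (1978) treat partial sums of stationary Gaussian sequences.

In multiple testing, Vovk and Wang (2020) bound a fixed average of arbitrarily dependent p-values, and Gasparin, Wang and Ramdas (2025) allow a maximum over initial segments under exchangeability. Genes sorted by correlation need not be exchangeable. We know of no earlier sharp bound for this case.

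Section 2 sets up the problem and Section 3 proves (1). Section 4 gives an extremal example. Section 5 treats Student statistics and the least favorable law, and Section 6 discusses what the results leave open.

## 2 Correlation sharing and false calls

The $m\times n$ expression matrix has independent Gaussian columns with a common covariance $\Sigma$. This matrix has positive diagonal and may be singular. Each gene has one mean in each group, and it is null if the two means agree. Let $T_j$ be the pooled two-sample t-statistic, put $\nu=n-2$, and write $p(t)=\mathbb P(|t_\nu|>t)$ for the two-sided Student tail. With $\hat\rho$ the ordinary sample correlation,

$$C_\rho(i)=\{j:\hat\rho(i,j)\ge\rho\},\qquad u_i=\max_{0\le\rho\le1}\ \operatorname*{ave}_{j\in C_\rho(i)}|T_j| .$$

We say that gene $i$ is a *false call* if some neighborhood $C_\rho(i)$ consisting entirely of null genes has average score above $t$. When all genes are null, this just means $u_i>t$. Let $V(t)$ be the number of false calls and $m_0$ the number of null genes.

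The neighborhoods and the scores come from the same data. A classical rotation argument separates them; see Wei (2026) for a recent use. Center each null gene and scale it to unit length, giving vectors $x_j\in\mathbb R^{\nu+1}$. Then $\hat\rho(i,j)=\langle x_i,x_j\rangle$ and $T_j=T(x_j)$, where

$$T(x)=\frac{\sqrt\nu\,\langle x,y\rangle}{\sqrt{1-\langle x,y\rangle^2}}$$

and $y$ is the centered and normalized group indicator. The joint law of the $x_j$ is invariant under a common rotation. We may therefore take $y$ uniform on the sphere and independent of the $x_j$.

Condition on the $x_j$, and label the null genes in decreasing order of correlation with a null gene $i$. An all-null neighborhood is then an initial segment, so a false call implies

$$\max_{k\le m_0}\frac1k\sum_{j\le k}|T(x_j)|>t. \tag{2}$$

We use two published inequalities.

* **Slepian (1962).** If two centered Gaussian vectors have the same variances and the first has entrywise larger covariances, then the maximum of the first is stochastically smaller.
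* **Royen (2014).** For a centered Gaussian measure, the probability of an intersection of closed, convex, origin-symmetric sets is at least the product of their probabilities.

## 3 Arbitrary correlation among null genes

Write $\bar Z_k=k^{-1}\sum_{j\le k}Z_j$.

**THEOREM 1.** *Let $Z_1,\dots,Z_m$ be centered and jointly Gaussian, with variances at most 1, and let $t>0$. If $\operatorname{Var}Z_1=1$, then (1) holds. In all cases, for $1\le a\le b\le m$,*

$$\mathbb P\Big(\max_{a\le k\le b}\bar Z_k>t\Big)\le\bar\Phi(t)+\gamma\log(2b/a)\,\frac{\phi(t)}t. \tag{3}$$

This applies directly to the one-sample, known-variance model in Section 7 of Tibshirani and Wasserman. There the estimated residual correlations are independent of the sample means. So (1) bounds the standardized noise in all the neighborhood averages of a given gene at once, for every sample size.

**PROOF of Theorem 1.** We prove a weighted version of (1). Let $w_j>0$ and $W_k=\sum_{j\le k}w_j$. Replace $\bar Z_k$ by $W_k^{-1}\sum_{j\le k}w_jZ_j$, and $\log m$ by $\log(W_m/W_1)$.

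This version also gives (3). Take an independent standard normal $Z_0$, give weight $a/2$ to each of $\bar Z_a\pm(1-\operatorname{Var}\bar Z_a)^{1/2}Z_0$, and follow these by $Z_{a+1},\dots,Z_b$ with unit weights.

We may assume a nonsingular covariance. Otherwise replace $Z_j$ by $\sqrt{1-\epsilon}\,Z_j+\sqrt\epsilon\,Z_j'$, with independent standard normal $Z_j'$, and apply Fatou's lemma as $\epsilon\to0$. Thus $Z_j=\langle g,x_j\rangle$, where $g$ is standard Gaussian, the $x_j$ are linearly independent, $|x_1|=1$ and $|x_j|\le1$. Put

$$\mu_k=W_k^{-1}\sum_{j\le k}w_jx_j,\qquad H_k=\{\langle g,\mu_k\rangle>t\}.$$

Then $0<|\mu_k|<1$ for $k\ge2$.

*Step 1: unrolling the path.* Let $\theta_1=0$, and let $\theta_k-\theta_{k-1}\in(0,\pi)$ be the angle between $\mu_{k-1}$ and $\mu_k$. With $\mathbf e(\theta)=(\cos\theta,\sin\theta)$, put $z_k=|\mu_k|\mathbf e(\theta_k)$. Lengths and consecutive angles are preserved, so $|W_kz_k-W_{k-1}z_{k-1}|=w_k|x_k|\le w_k$. Hence

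$$|W_kz_k-W_jz_j|\le W_k-W_j\qquad(j<k). \tag{4}$$

Define $h_k(\theta)=|\mu_k|\cos(\theta-\theta_k)$ for $|\theta-\theta_k|<\pi/2$, and $h_k=0$ elsewhere on $\mathbb R$. The envelope $h=\max_kh_k$ is positive exactly on $(-\pi/2,\theta_m+\pi/2)$.

For $j<k$, the ratio $h_k/h_j$ is strictly increasing where both functions are positive. So the maximizing index is nondecreasing in $\theta$. Thus there are indices and breakpoints

$$1=k_0<\dots<k_s=m,\qquad-\pi/2=\tau_0<\dots<\tau_{s+1}=\theta_m+\pi/2,$$

with $h=h_{k_i}$ on $[\tau_i,\tau_{i+1}]$. Also $\tau_1>0$, since $h_1(0)=1$.

Let $F(x)=\exp\{-t^2/(2x^2)\}$, with $F(0)=0$. Polar coordinates in the plane give $\mathbb P(H_k)=(2\pi)^{-1}\int F(h_k)\,d\theta$. We claim that

$$\mathbb P\Big(\bigcup_kH_k\Big)\le\frac1{2\pi}\int F(h)\,d\theta. \tag{5}$$

Fix $1\le i\le s$ and write $a=k_{i-1}$, $b=k_i$. Both $h_a$ and $h_b$ are positive at $\tau_i$. Therefore $\theta_b-\theta_a<\pi$, and for $a\le j\le b$,

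$$\langle z_j,\mathbf e(\tau_i)\rangle=h_j(\tau_i)\le\langle z_a,\mathbf e(\tau_i)\rangle=\langle z_b,\mathbf e(\tau_i)\rangle .$$

As $z_j$ is a nonnegative combination of $z_a$ and $z_b$, it lies in the triangle with vertices $0,z_a,z_b$.

The triangle inequality for angles gives $\langle\mu_j,\mu_l\rangle\ge\langle z_j,z_l\rangle$ for $a\le j,l\le b$, with equality when $j=l$. By Slepian's inequality,

$$\mathbb P\Big(\bigcup_{j=a}^bH_j\Big)\le\frac1{2\pi}\int F(\max\{h_a,h_b\})\,d\theta .$$

Subtracting $\mathbb P(H_a)$ gives

$$\mathbb P\Big(\bigcup_{j=a}^bH_j\setminus H_a\Big)\le\frac1{2\pi}\int_{\tau_i}^\infty\{F(h_b)-F(h_a)\}\,d\theta .$$

Sum over $i$ and add $\mathbb P(H_1)$. The integrands telescope to $F(h)$, which proves (5).

*Step 2: a constraint on the envelope.* On $(0,\tau_{s+1})$ write $h=\cos r$ with $0<r<\pi/2$. On a piece where $h=h_k$,

$$(r')^2=\frac{|\mu_k|^2-h^2}{1-h^2}.$$

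Thus $r'=1$ on $(0,\tau_1)$, and $|r'|<1$ on the later pieces. The equation $h''=-h$ becomes $r''=\{1-(r')^2\}\cot r$, so between breakpoints

$$\{\log(1+r')\}'=(1-r')\cot r. \tag{6}$$

At a breakpoint $\tau=\tau_i$, keep the notation $a,b$ and put $v=\mathbf e(\tau+r(\tau))$. For $k=a,b$ we have $\langle z_k,v\rangle=h_k\cos r+h_k'\sin r$. Hence

$$1-\langle z_a,v\rangle=\{1+r'(\tau-)\}\sin^2r,\qquad1-\langle z_b,v\rangle=\{1+r'(\tau+)\}\sin^2r .$$

By (4), $W_b(1-\langle z_b,v\rangle)\ge W_a(1-\langle z_a,v\rangle)$. So $\log(1+r')$ drops by at most $\log(W_b/W_a)$ at $\tau$.

The function $\log(1+r')$ starts at $\log2$ and never exceeds that value. Integrating (6) therefore gives

$$\int_0^{\tau_{s+1}}(1-r')\cot r\,d\theta\le\log(W_m/W_1). \tag{7}$$

*Step 3: integration.* The interval $(-\pi/2,0)$ contributes $\bar\Phi(t)/2$ to the right side of (5). On $(0,\tau_{s+1})$ split the integrand as

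$$F(\cos r)=F(\cos r)\,r'+F(\cos r)(1-r').$$

The first term contributes another $\bar\Phi(t)/2$, because $r$ runs from $0$ to $\pi/2$. For the second term, note that

$$\frac{F(\cos r)\tan r}{2\pi}=\frac{e^{-t^2/2}}{2\pi}\,\tan r\;e^{-t^2\tan^2r/2}\le\frac{e^{-(t^2+1)/2}}{2\pi t}=\gamma\,\frac{\phi(t)}t. \tag{8}$$

Since $1-r'\ge0$, inequalities (7) and (8) complete the proof. ∎

The cost falls when correlations stay away from 1.

**COROLLARY 1.** *Fix $0<\Delta<1$. Suppose the $Z_j$ are standard normal and jointly Gaussian, with pairwise correlations at most $\Delta$. As $t\to\infty$, uniformly in $m$ and the correlation matrix,*

$$\mathbb P\Big(\max_{k\le m}\bar Z_k>t\Big)\le(1+o(1))\big\{\bar\Phi(t)+\gamma\log m\;\bar\Phi(t/\sqrt\Delta)\big\}.$$

In particular, sharing leaves the null tail asymptotically unchanged if also $(1-\Delta)t^2/(2\Delta)-\log\log m\to\infty$. No cap on the neighborhood size is needed.

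**PROOF of Corollary 1.** Let $q=\lceil t^3\rceil$. For $k\ge2$ we have $\operatorname{Var}\bar Z_k\le(1+\Delta)/2$. By a union bound, the indices $2\le k\le q^3$ contribute $o(\bar\Phi(t))$.

For $k>q^3$, let $k'$ be the largest multiple of $q$ not exceeding $k$. The remainder $k^{-1}\sum_{k'<j\le k}Z_j$ has standard deviation at most $q/k$. The probability that some remainder exceeds $1/q$ is thus at most $\sum_{k>q^3}\bar\Phi(k/q^2)=o(\bar\Phi(t))$.

If no remainder exceeds $1/q$, then $\bar Z_k>t$ forces $\bar Z_{k'}>t-1/q$. Means of successive blocks of length $q$ have variance at most $\Delta+1/q$. Rescale them and apply (3), with $a=1$, at the level

$$\frac{t-1/q}{\sqrt{\Delta+1/q}}=\frac t{\sqrt\Delta}+o(1/t).\qquad∎$$

## 4 Example: genes on a circle

Equality in (8) requires $\tan r=1/t$. This suggests placing gene $j$ on a circle at angle $t^{-1}\log j$. Let $g$ be standard Gaussian in the plane and put

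$$Y_j=\langle g,\mathbf e(t^{-1}\log j)\rangle,\qquad\text{so that}\qquad\operatorname{corr}(Y_j,Y_l)=\cos\{t^{-1}\log(j/l)\}. \tag{9}$$

For later use we examine only a sparse set of neighborhood sizes. Let

$$B_t=\lfloor e^{\sqrt t}\rfloor,\qquad\mathcal S=\{\lfloor e^{l/\log t}\rfloor:l=0,1,\dots\}.$$

For an integer $N\ge1$, let $M_N$ be the maximum of $k^{-1}\sum_{j=N}^kY_j$ over $k\in\mathcal S\cap[t^3N,NB_t)$. Let $M_N^*$ be the maximum of the absolute values of the same quantities.

**LEMMA 1.** *Let $t\to\infty$ and $t'=t+o(1/t)$. Uniformly in $N$,*

$$\mathbb P(M_N>t')\ge(1-o(1))\,\gamma\,\bar\Phi(t)\log B_t,\qquad\mathbb P(M_N^*>t')\ge(2-o(1))\,\gamma\,\bar\Phi(t)\log B_t .$$

Taking $N=1$ and $m=B_t$ shows that $\gamma$ cannot be lowered in (1).

**PROOF of Lemma 1.** Identify the plane with $\mathbb C$, so that $\mathbf e(t^{-1}\log j)=j^{\mathrm i/t}$. In the given range of $k$, the sum $\sum_{j=N}^kj^{\mathrm i/t}$ differs from $\int_N^kx^{\mathrm i/t}dx$ by at most $1+t^{-1}\log(k/N)\le2$. Therefore

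$$\Big|\frac1k\sum_{j=N}^kj^{\mathrm i/t}-\frac{k^{\mathrm i/t}}{1+\mathrm i/t}\Big|\le\frac{N+2}k\le\frac3{t^3}.$$

The points $k^{\mathrm i/t}/(1+\mathrm i/t)$ have modulus $(1+t^{-2})^{-1/2}$. Their arguments span an arc of length $(1-o(1))t^{-1}\log B_t=o(1)$, with gaps of at most $2/(t\log t)$.

If the direction of $g$ lies in this arc, then $M_N\ge|g|(1+t^{-2})^{-1/2}(1-o(t^{-2}))$. The length and direction of $g$ are independent, so

$$\mathbb P(M_N>t')\ge(1-o(1))\,\frac{\log B_t}{2\pi t}\,e^{-(t^2+1)/2}.$$

For $M_N^*$, the opposite arc contributes the same amount again. ∎

## 5 Asymptotic Analysis

We now return to $u_i$, with its absolute values, estimated variances and estimated neighborhoods.

**THEOREM 2.** *For every $\epsilon>0$ there is an $n_0$ with the following property. If $\min(n,t)\ge n_0$, then for every $m$, every $\Sigma$, all means and every gene $i$,*

$$\mathbb P(i\text{ is a false call})\le(1+\epsilon)(1+\gamma\log m)\,p(t).$$

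*Consequently $\mathbb EV(t)\le(1+\epsilon)(1+\gamma\log m)\,m_0\,p(t)$.*

### 5.1 A Gaussian limit

Put $K(1,b)=1+\gamma\log b$, and $K(a,b)=1+\gamma\log(2b/a)$ for $a>1$. The next lemma bounds the running geometric means of Gaussian likelihood ratios.

**LEMMA 2.** *Let $G$ be a standard Gaussian vector, let $v_1,\dots,v_b$ be fixed vectors, and put*

$$M=\max_{a\le k\le b}\frac1k\sum_{j\le k}\big(\langle G,v_j\rangle-|v_j|^2/2\big).$$

*Then $\mathbb Ee^M\le K(a,b)$.*

**PROOF of Lemma 2.** Take an independent standard normal $Z_0$. For large $t$, apply Theorem 1 to

$$Z_j=(1-|v_j|^2/t^2)^{1/2}Z_0+\langle G,v_j\rangle/t .$$

Write $Z_0=t+s/t$. Then $s$ has density $t^{-1}\phi(t)e^{-s-s^2/(2t^2)}$. For fixed $s$ and $G$, we have $t(Z_j-t)\to s+\langle G,v_j\rangle-|v_j|^2/2$ as $t\to\infty$. By Fatou's lemma,

$$\mathbb Ee^M=\mathbb E\int e^{-s}1\{s+M>0\}\,ds\le\liminf_{t\to\infty}\frac t{\phi(t)}\,\mathbb P\Big(\max_{a\le k\le b}\bar Z_k>t\Big)\le K(a,b).\qquad∎$$

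### 5.2 Relationship between $u_i$ and the Gaussian limit

For a fixed number of variables, Student extremes with growing degrees of freedom have the limits of Hüsler and Reiss (1989); see Nikoloulopoulos, Joe and Li (2009). We need a bound that is uniform in the number of genes.

**LEMMA 3.** *Fix $B\ge1$. As $\min(\nu,t)\to\infty$, uniformly over integers $1\le a\le b\le Ba$ and unit vectors $x_1,\dots,x_b$,*

$$\mathbb P\Big(\max_{a\le k\le b}\frac1k\sum_{j\le k}|T(x_j)|>t\Big)\le\{K(a,b)+o(1)\}\,p(t).$$

**PROOF of Lemma 3.** Call the event $E$. Write $p=p(t)$, $\eta=1/t+t/\nu$ and $\xi(x)=(|T(x)|-t)/\eta$. Note that $\eta/t\to0$. The density $f$ of $|t_\nu|$ satisfies

$$\frac{f(t+s\eta)}{f(t)}=\Big(1+\frac{2s+s^2\eta/t}{\nu}\Big)^{-(\nu+1)/2}.$$

This ratio tends to $e^{-s}$ locally uniformly. It is at most $(1+s/4)^{-4}$ when $s\ge0$ and $\nu\ge8$. Dominated convergence gives

$$p(t+s\eta)/p\to e^{-s}\ \text{ locally uniformly},\qquad\mathbb E\,\xi(x)_+\sim p,\qquad\mathbb E\,\xi(x)_+^2=O(p). \tag{10}$$

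*Step 1: choosing a reference gene.* Fix $A>0$. On $E$, some sum $\sum_{j\le k}\xi(x_j)$ with $a\le k\le b$ is positive. Hence, on $E$,

$$A\cdot\#\{j\le a:\xi(x_j)<-A\}\le\sum_{j\le b}\xi(x_j)_+ .$$

Take expectations and average over $j\le a$. This yields a nonrandom $x_0\in\{x_1,\dots,x_a\}$ for which the event $D=\{\xi(x_0)\ge-A\}$ satisfies

$$\mathbb P(E\setminus D)\le\{B/A+o(1)\}p,\qquad\mathbb P(D)\sim e^Ap. \tag{11}$$

*Step 2: linearizing on $D$.* Write $y=\pm(x_0\cos\theta+y'\sin\theta)$ with $\theta\in[0,\pi/2]$. Then $|T(x_0)|=\sqrt\nu\cot\theta$, and $y'$ is a uniform unit vector in $x_0^\perp$, independent of $\theta$.

Let $G=\chi y'$, where $\chi^2$ is an independent $\chi^2_\nu$ variable. Then $G$ is standard Gaussian in $x_0^\perp$ and independent of $\theta$. Put $\zeta=\log\{p/p(|T(x_0)|)\}$, so that $\mathbb P(\zeta>s)\le pe^{-s}$ for all real $s$. Define

$$d(x,v)=\big\{\xi(x)-\zeta-\langle G,v\rangle+|v|^2/2\big\}_+ .$$

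We claim that

$$\sup_{|x|=1}\ \inf_{v\perp x_0}\mathbb E\{d(x,v)\mid D\}\to0. \tag{12}$$

Take any sequence of unit vectors $x=\pm(x_0\cos\alpha+x'\sin\alpha)$, with $\alpha\in[0,\pi/2]$ and $x'$ a unit vector in $x_0^\perp$. Pass to a subsequence on which $t\alpha\to\delta\in[0,\infty]$, and work conditionally on $D$. By (10), $\xi(x_0)$ is tight, $\zeta=\xi(x_0)+o_P(1)$, and $|T(x_0)|/t\to1$ in probability. Also $\sqrt\nu\langle y',x'\rangle=\langle G,x'\rangle+o_P(1)$.

Let $R(z)=z/\sqrt{\nu+z^2}$ and $\psi(s)=t^2\log\{R(t+s\eta)/R(t)\}$. The function $\psi$ is increasing, $\psi(0)=0$, and

$$\psi'(s)=\frac{t(\nu+t^2)}{(t+s\eta)\{\nu+(t+s\eta)^2\}}\to1$$

locally uniformly. Since $R(|T(x)|)=|\langle x,y\rangle|$, we have the identity

$$\psi(\xi(x))=\psi(\xi(x_0))+t^2\log\Big|\cos\alpha+\sin\alpha\,\frac{\sqrt\nu\langle y',x'\rangle}{|T(x_0)|}\Big| .$$

If $\delta<\infty$, the last term is $\delta\langle G,x'\rangle-\delta^2/2+o_P(1)$, and we take $v=\delta x'$.

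If $\delta=\infty$, use $\log z\le z-1$ and $1-\cos\alpha\ge\alpha^2/3$. The last term is then at most $-(t\alpha)^2/3+t\alpha\,O_P(1)$. So $\xi(x)\to-\infty$ in probability, and we take $v=0$.

In both cases $d(x,v)\to0$ in probability. Moreover,

$$d(x,v)\le\xi(x)_++\zeta_-+|\langle G,v\rangle|+|v|^2/2 .$$

The right side has bounded conditional second moment, by (10), (11) and the bound $\zeta\ge-A-o(1)$ on $D$. Uniform integrability now proves (12).

*Step 3: conclusion.* Use (12) to choose $v_j$ with $\max_j\mathbb E\{d(x_j,v_j)\mid D\}\to0$, and define $M$ as in Lemma 2. Fix $\epsilon>0$. On $E$, either $\zeta+M>-\epsilon$ or $\sum_{j\le b}d(x_j,v_j)>\epsilon a$.

Since $\zeta$ and $M$ are independent, the first event has probability at most $pe^\epsilon\,\mathbb Ee^M\le pe^\epsilon K(a,b)$. By Markov's inequality, the second meets $D$ with probability $o(p)$. With (11), we get

$$\mathbb P(E)/p\le e^\epsilon K(a,b)+B/A+o(1).$$

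As $K(a,b)\le1+\gamma\log2B$, we may now let $\epsilon\to0$ and $A\to\infty$. ∎

**PROOF of Theorem 2.** The case $m_0\le1$ is immediate. Otherwise fix an integer $B\ge2$, and cover $[1,m_0]$ by the windows $[B^l,\min(B^{l+1},m_0)]$ with $B^l<m_0$. At most $\log m/\log B$ windows follow the first. Adding the bounds of Lemma 3, the probability of (2) is at most

$$p(t)\Big[1+\gamma\log m+o(1)+\frac{\log m}{\log B}\{1+\gamma\log2+o(1)\}\Big].$$

The $o(1)$ terms do not depend on $m$ or on the $x_j$. Choose $B$ large, and then $n_0$ large. ∎

### 5.3 The least favorable law

The circle (9) raises the scores of highly correlated genes. We now show that a small group of such genes can pass the full inflation on to almost all the others.

**Assumption (A):** All genes are null, $m\to\infty$, $t\to\infty$, $t^2=O(\log m)$ and $n\ge(\log m)^8$.

**THEOREM 3.** *Assume (A), and put $\lambda=\gamma\,p(t)\log m$. Then*

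$$\sup_\Sigma\mathbb P(u_1>t)\ \sim\ \sup_\Sigma\frac{\mathbb EV(t)}m\ \sim\ 1-e^{-\lambda}.$$

*Moreover, for a suitable $\Sigma$ there is a set of $(1-o(1))m$ genes with two properties. Each has absolute correlation at most $(\log m)^{-2}$ with every other gene. With probability $(1+o(1))(1-e^{-\lambda})$, all of them are called at once.*

When $\lambda\to0$, this matches Theorem 2. When $\lambda\to\infty$, almost every gene is called with probability tending to one. In between, solving $\lambda\to e^{-x}$ for $t$ gives, for $n\ge(\log m)^8$,

$$\inf_\Sigma\mathbb P\big\{u_1^2\le2\log\log m-\log\log\log m-\log(2\pi^2e)+2x\big\}\to\exp(-e^{-x}).$$

This is a worst-case analogue of the limit theorem of Darling and Erdős (1956).

**PROOF of Theorem 3.** Put $L=\log m$ and $p=p(t)$. Since $t^4/n\to0$, we have $p\sim2\bar\Phi(t)\ge m^{-O(1)}$. Call an event negligible if its probability is $o(p)$, which is $o(1-e^{-\lambda})$.

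Scale each gene to unit variance, and let $s_j^2$ be its pooled variance estimate. Standard chi-square tail bounds, polarization and a union bound show that, outside a negligible event,

$$\max_j|s_j-1|+\max_{i,j}|\hat\rho(i,j)-\Sigma_{ij}|=O(\sqrt{L/n})=O(L^{-7/2}). \tag{13}$$

In particular, $s_j=1+o(t^{-2})$ uniformly in $j$.

*Upper bound.* Use the representation of Section 2 with $y=g/|g|$, where $g$ is standard Gaussian. Given the $x_j$, put $Z_j=\langle g,x_j\rangle$. Then $T_j=Z_j/s_j$, where $\nu s_j^2=|g|^2-Z_j^2$ is again $\chi^2_\nu$.

Outside a negligible event, replacing $|T_j|$ by $|Z_j|$, or the reverse, therefore moves the cutoff by $o(1/t)$. Such a move changes $p$ by a factor $1+o(1)$. It suffices to bound $\mathbb P(\max_k\operatorname{ave}_{j\le k}|Z_j|>t')$ for $t'=t-o(1/t)$.

Fix $B$ and use the windows from the proof of Theorem 2. By Lemma 3 and the comparison just made, each window has an exceedance with probability at most $q=\{1+\gamma\log2B+o(1)\}p$.

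The event of no exceedance in a window is closed, convex and symmetric in $g$. We apply Royen's inequality to these events, as Jin, Ke and Wang (2026) do for max-type tests. The probability of some exceedance is at most

$$1-(1-q)^{1+L/\log B}.$$

Given $\epsilon>0$ and a large enough $B$, this is eventually at most $1-e^{-(1+\epsilon)\lambda}\le(1+\epsilon)(1-e^{-\lambda})$. The bound holds for every gene and every $\Sigma$.

*Lower bound.* Take $B=B_t$ and $\mathcal S$ from Section 4, and let $Q=\lfloor\log(m/L)/\log B\rfloor$. Then $Q\log B\sim L$. Call the genes $j<B^Q$ the core. It contains at most $m/L$ genes.

For each $0\le l<Q$, define $Y_j$ on $B^l\le j<B^{l+1}$ by (9), with an independent planar Gaussian vector for each $l$. Let $Y_0$ and the $Y_j$ outside the core be further independent standard normals. Put

$$c=\frac1{L\log L},\qquad J=|\mathcal S\cap[1,m]|=O(L\log L).$$

Set $c_j=c\{3-|\mathcal S\cap[1,j)|/J\}$ in the core, and $c_j=c$ outside it. Let $\Sigma$ be the covariance of

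$$Z_j=c_jY_0+(1-c_j^2)^{1/2}Y_j,\qquad1\le j\le m .$$

A gene $i$ outside the core has correlation $cc_j\in(0,3c^2]$ with each other gene $j$, and $3c^2\le L^{-2}$ for large $m$. In the core these correlations are at least $2c^2$. They are nonincreasing in $j$, and they drop by $c^2/J$ after each $k\in\mathcal S$. Outside the core they equal $c^2$.

The gap $c^2/J$ is at least of order $(L\log L)^{-3}$, which is much larger than the error in (13). So on the event (13), the set $\{i\}\cup\{1,\dots,k\}$ is a neighborhood of $i$, for every $i$ outside the core and every $k\in\mathcal S$ in the core.

The standardized differences of group means have covariance $\Sigma$. We may therefore identify them with the $Z_j$ above, so that $T_j=Z_j/s_j$. Outside a negligible event we have $|Y_0|=O(\sqrt L)$, and then $c|Y_0|=o(1/t)$.

Let $N=B^l$ and $k\in\mathcal S\cap[t^3N,NB)$. For all $i$ outside the core,

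$$u_i\ge\frac1{k+1}\sum_{j=N}^k|T_j|\ge(1-o(t^{-2}))\,\Big|\frac1k\sum_{j=N}^kY_j\Big|-o(1/t).$$

Hence there is a $t'=t+o(1/t)$ such that, outside a negligible event, all these genes are called as soon as $M^*_{B^l}>t'$ for one $l$. These $Q$ events are independent. By Lemma 1, the probability that one occurs is at least

$$1-\exp\{-(1-o(1))\,\gamma\,p\,Q\log B\}=(1-o(1))(1-e^{-\lambda}).$$

Relabeling so that gene 1 lies outside the core gives the lower bound for $u_1$. Together with the upper bound, this proves all the assertions. ∎

## 6 Other issues

If neighborhoods are capped at $K$ genes, the proofs of Theorems 1 and 2 give $\log K$ in place of $\log m$. The inflation then stays bounded as $m$ grows.

Theorem 3 does not contradict the permutation calibration that Tibshirani and Wasserman recommend. It shows how far such a calibration may have to move the cutoff. It also shows that a small average correlation among null genes does not justify using the Student tail. The example relies on thresholds $\rho$ near zero, which the definition of $u_i$ permits.

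Our bounds concern neighborhoods made up of null genes. A null gene whose neighborhood contains a strongly non-null gene can have an arbitrarily large score. A call should therefore be read as a statement about the selected neighborhood. We bound the expected number of false calls, and we do not claim control of the false discovery rate.

Theorem 1 is explicit, but the threshold $n_0$ in Theorem 2 is not. The exponent 8 in (A) has not been optimized. When $n$ is of order $\log m$, the upper bound of Theorem 2 still holds, but we have not shown that its constant is attained.
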